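# Measuring Independence via the Tails of Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of $m$ pairs from $[n]^2$ defines a joint distribution and two marginals. Indyk and McGregor showed that one pass and polylogarithmic space suffice to approximate, within a factor $O(\log n)$, the $\ell_1$ distance between the joint distribution and the product of the marginals. We give a short, self-contained proof of this theorem. It uses pairwise independent integer weights and needs no stable distributions, pseudo-random generators or precision analysis. The idea is to read a high quantile of the sketch instead of its median. The same proof gives the factor $1+\epsilon$ in $\mathrm{poly}(\epsilon^{-1},\log mn)$ space, which was known through considerably longer arguments.

## 1 Introduction

How far are the two coordinates of a stream of pairs from being independent? Indyk and McGregor [11] made this question precise by comparing the empirical joint distribution $r$ with the product $s$ of its marginals. Ordinary sketches do not apply to $r-s$, because $s$ is not a linear function of the stream. However, a bilinear form $x^{\mathsf T}(r-s)y$ can be maintained with three counters. From such "sketches of sketches" they obtained two single-pass algorithms with failure probability $\delta$:

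- a $(1+\epsilon)$-factor approximation of the $\ell_2$ distance in $\tilde O(\epsilon^{-2}\log\delta^{-1})$ space [11, Theorem 3.1];
- an $O(\log n)$-factor approximation of the $\ell_1$ distance in $\tilde O(\log\delta^{-1})$ space [11, Theorem 3.2].

The first theorem now has a proof of a few lines. The second is the harder one, and it is the subject of this paper.

**Our Results and Techniques:** We prove the following. Each algorithm makes one pass over a stream in which all coordinates of an item arrive together, and succeeds with probability $1-\delta$.

1. A $(1+\epsilon)$-factor approximation of the $\ell_1$ distance in $O(\epsilon^{-8}\log^7(mn/\epsilon)\log\delta^{-1})$ bits. For any fixed $\epsilon$ this is $\tilde O(\log\delta^{-1})$, so it contains [11, Theorem 3.2] with a constant factor in place of $O(\log n)$. The power of the logarithm hidden by $\tilde O$ is larger than in their algorithm.

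2. The same approximation for streams of $d$-tuples, in $(d\epsilon^{-1}\log n)^{O(d)}\log m\log\delta^{-1}$ bits.

We also record the known short proof of the $\ell_2$ theorem, so that both theorems above are proved here in full.

Our method is to multiply the rows of $r-s$ by reciprocals of uniform hash values and add them up. The typical norm of this sum can exceed the norm of the matrix by a logarithmic factor. An unusually large norm, on the other hand, is almost always caused by a single row, and the chance that a given row causes it is nearly proportional to the norm of that row. A high quantile therefore reveals the sum of the row norms. One inequality, (3.1) below, makes this rigorous under pairwise independence. The argument applies equally to vectors and to scalars, so we use it once on each side of the matrix.

**Related Work:** The proof in [11] composes a Cauchy sketch with a truncated Cauchy sketch. It relies on 1-stability, on a moment bound and a precision analysis from Indyk [10], and on two successive applications of a pseudo-random generator for space-bounded computation.

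Braverman and Ostrovsky [6] first reached the factor $1+\epsilon$. Braverman, Roytman and Vorsanger [7] reduced the space to $O(\epsilon^{-7}\log^{12}n\log^2(mn/\epsilon))$, which is better than our bound in $\epsilon$ and worse in the logarithms. Both use the logarithmic approximation as a subroutine. Li, Woodruff and Yasuda [13] combine a rough approximator, subsampling and heavy hitters, and decode one coordinate of the tuple at a time, as we do. For $d$-tuples and $m=\mathrm{poly}(n^d)$ their space bound is $2^{O(d^2)}(d\epsilon^{-1}\log n)^{O(d)}$. Our second result removes the factor $2^{O(d^2)}$.

Several of our ingredients are borrowed. The closest technique is the precision sampling of Andoni, Krauthgamer and Onak [4]. They scale by pairwise independent reciprocals of uniform variables and count threshold crossings, and they apply this to cascaded norms as well. See also priority sampling [8] and Andoni's use of the largest scaled entry [3]. The observation that a dominant row determines the norm of a sum of rows is used in [6, 7]. That a heavy-tailed sum is large because of one term is the classical "single big jump" principle [9]. Quantiles other than the median were used for stable sketches by Li [12].

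The sketches in [3, 4] find the large terms with hash tables. Our contribution is to show that a high quantile of the plain sum already suffices, so the large terms never have to be isolated, identified or certified.

## 2 Preliminaries

**Notation:** We assume $m,n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. For a vector or matrix, $|\cdot|$ and $\|\cdot\|$ are the entrywise $\ell_1$ and $\ell_2$ norms. Space is measured in bits and includes all random seeds, and $\tilde O$ hides factors polylogarithmic in $m$ and $n$. As in [11], $\hat L$ is a $(\gamma,\delta)$-*approximation* of $L$ if $\Pr[cL\le\hat L\le\gamma cL]\ge1-\delta$ for some $c\in[1/\gamma,1]$.

**Concentration:** We use the Chernoff bound in the following form. Let $B$ be binomial, $h>0$ and $\epsilon\le1/2$.

- If $E[B]\le(1-\epsilon)h$, then $\Pr[B\ge h]\le e^{-\epsilon^2h/3}$.
- If $E[B]\ge(1+\epsilon)h$, then $\Pr[B<h]\le e^{-\epsilon^2h/3}$.

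We also use its usual consequence: if an estimate lies in a fixed interval with probability at least $3/4$, then the median of $O(\log\delta^{-1})$ independent copies lies there with probability at least $1-\delta$.

## 3 Approximating the Distance from Independence

Let $r_{ij}$ be the fraction of stream items equal to $(i,j)$. Put $p_i=\sum_jr_{ij}$, $q_j=\sum_ir_{ij}$ and $s_{ij}=p_iq_j$. Let $A=r-s$, with rows $A_1,\dots,A_n$.

Given integer vectors $x$ and $y$, keep three counters $T,U,V$, and on item $(i,j)$ increase them by $x_iy_j$, $x_i$ and $y_j$ respectively. At the end $T=m\,x^{\mathsf T}ry$, $U=m\,x\cdot p$ and $V=m\,y\cdot q$, so

$$x^{\mathsf T}Ay=(mT-UV)/m^2 .$$

This is the sketch of [11]. It remains to choose $x$ and $y$ and to decode.

### 3.1 Approximating the $\ell_2$ distance

This subsection is not new and is not used later. The argument is a special case of the tensorization of Khintchine's inequality, as in Ahle et al. [1]. The constant $9$ below is due to Braverman et al. [5], who corrected the one in [11].

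**Theorem 3.1.** *One pass and $\tilde O(\epsilon^{-2}\log\delta^{-1})$ space suffice for a $(1+\epsilon,\delta)$-approximation of $\|r-s\|$.*

*Proof.* Let $x,y$ be independent vectors of 4-wise independent uniform signs. Each has a seed of $O(\log n)$ bits [2]. For fixed $v$, expanding gives $E[(x\cdot v)^2]=\|v\|^2$ and $E[(x\cdot v)^4]=3\|v\|^4-2\sum_iv_i^4\le3\|v\|^4$. Thus $\Upsilon=(x^{\mathsf T}Ay)^2$ has mean $E\|Ay\|^2=\|A\|^2$. By Cauchy–Schwarz,

$$E[\Upsilon^2]\le3E\|Ay\|^4=3\sum_{i,j}E[(A_i\cdot y)^2(A_j\cdot y)^2]\le9\sum_{i,j}\|A_i\|^2\|A_j\|^2=9\|A\|^4 .$$

By Chebyshev's inequality, the mean of $O(\epsilon^{-2})$ independent copies is $(1\pm\epsilon/3)\|A\|^2$ with probability at least $3/4$. Return the square root of the median of $O(\log\delta^{-1})$ such means. ∎

### 3.2 Approximating the $\ell_1$ distance

Assume $\epsilon\le1/10$. Fix a prime $N$ and set

$$\lambda=1+\ln N,\qquad t=\lceil4\lambda^2/\epsilon^2\rceil .$$

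We need $N\ge nt^2$. Since $t^2=O(\epsilon^{-4}\sqrt N)$, this holds once $N$ exceeds a constant multiple of $n^2\epsilon^{-8}$. By Bertrand's postulate we may therefore take $\lambda=O(\log(n/\epsilon))$.

**Definition 3.1.** (Reciprocal vector) *Choose $\alpha,\beta\in\{0,\dots,N-1\}$ uniformly and independently. For $i\in[n]$ let*

$$u_i=1+\big((\alpha i+\beta)\bmod N\big),\qquad x_i=\lfloor N/u_i\rfloor .$$

*We call $x$ a reciprocal vector.*

The $u_i$ are pairwise independent and uniform on $[N]$, so $E[x_i]\le\sum_{u\le N}1/u\le\lambda$. For real $z>0$ we have $x_i\ge z$ exactly when $u_i\le N/\lceil z\rceil$, and hence

$$\frac1{z+1}-\frac1N\le\Pr[x_i\ge z]\le\frac1z .$$

**Lemma 3.1.** *Let $v_1,\dots,v_n$ be real vectors of any common dimension with $\sum_i|v_i|=1$. Let $x$ be a reciprocal vector and $Z=|\sum_ix_iv_i|$. Then*

$$\Pr[Z>(1+3\epsilon)t]\le\frac{1-\epsilon}t\qquad\text{and}\qquad\Pr[Z\ge(1-3\epsilon)t]\ge\frac{1+\epsilon}t .$$

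*Proof.* Let $w_i=x_i|v_i|$, $M=\max_iw_i$ and $S=\sum_iw_i$.

We first compare $Z$ with $M$. The triangle inequality gives $|Z-M|\le S-M$ and $Z+M\le2S$. Therefore

$$|Z^2-M^2|\le2S(S-M)\le2\sum_iw_i(S-w_i)=2\sum_{i\ne j}w_iw_j . \tag{3.1}$$

By pairwise independence the right side has mean at most $2\lambda^2$. By Markov's inequality,

$$\Pr\big[\,|Z^2-M^2|>\epsilon t^2\,\big]\le\frac{2\lambda^2}{\epsilon t^2}\le\frac\epsilon{2t} . \tag{3.2}$$

Next we find the tail of $M$. For $\tau>0$ let $\mu=\sum_i\Pr[w_i\ge\tau]$. Since $|v_i|\le1$, the $i$-th term lies between $|v_i|/(\tau+1)-1/N$ and $|v_i|/\tau$. Summing, $1/(\tau+1)-1/t^2\le\mu\le1/\tau$. Inclusion–exclusion and pairwise independence give $\mu-\mu^2/2\le\Pr[M\ge\tau]\le\mu$. Hence

$$\Pr[M\ge\tau]\le\frac1\tau,\qquad\text{and}\qquad\Pr[M\ge\tau]\ge\frac1\tau-\frac3{\tau^2}\quad\text{if }\tau\le t . \tag{3.3}$$

Outside the event in (3.2), $Z>(1+3\epsilon)t$ implies $M\ge(1+2\epsilon)t$, and $M\ge(1-2\epsilon)t$ implies $Z\ge(1-3\epsilon)t$. This is because in each case the squares of the two thresholds differ by at least $\epsilon t^2$. Using (3.3), $\epsilon\le1/10$ and $t\ge40/\epsilon$, we conclude that

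$$t\Pr[Z>(1+3\epsilon)t]\le\frac1{1+2\epsilon}-0+\frac\epsilon2\le1-\epsilon,$$

$$t\Pr[Z\ge(1-3\epsilon)t]\ge\frac1{1-2\epsilon}-\frac5t-\frac\epsilon2\ge1+\epsilon .\qquad∎$$

The lemma places the upper $1/t$-quantile of $Z$ near $t$. To estimate this quantile, take a positive integer $h$, let $k=ht$, and define

$$Q(z_1,\dots,z_k)=\frac1t\cdot\big(\text{the $h$-th largest of }z_1,\dots,z_k\big).$$

Note that $Q$ is nondecreasing in each argument and that $Q(cz)=cQ(z)$ for $c\ge0$.

**Lemma 3.2.** *Let $v_1,\dots,v_n$ be real vectors of any common dimension and $L=\sum_i|v_i|$. Let $x^1,\dots,x^k$ be independent reciprocal vectors and $Z_a=|\sum_ix^a_iv_i|$. With probability at least $1-2e^{-\epsilon^2h/3}$,*

$$(1-3\epsilon)L\le Q(Z_1,\dots,Z_k)\le(1+3\epsilon)L .$$

*Proof.* The case $L=0$ is trivial, so scale to $L=1$. By Lemma 3.1, the number of $a$ with $Z_a>(1+3\epsilon)t$ is binomial with mean at most $(1-\epsilon)h$. The number with $Z_a\ge(1-3\epsilon)t$ is binomial with mean at least $(1+\epsilon)h$. By the Chernoff bound, with the stated probability the first number is less than $h$ and the second is at least $h$. ∎

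The algorithm, shown in Fig. 1, applies $Q$ twice.

---

**Algorithm: Approximation of $|r-s|$**

1. Let $h=\lceil9\epsilon^{-2}\ln t\rceil$ and $k=ht$. Store the seeds of independent reciprocal vectors $x^1,\dots,x^k,y^1,\dots,y^k$. Set all counters to zero.
2. On stream item $(i,j)$, increment $m$ and update each counter once:
$$T_{ab}\leftarrow T_{ab}+x^a_iy^b_j,\qquad U_a\leftarrow U_a+x^a_i,\qquad V_b\leftarrow V_b+y^b_j\qquad(a,b\in[k]).$$
3. Let $B_{ab}=(mT_{ab}-U_aV_b)/m^2$ and $\Upsilon_a=Q(|B_{a1}|,\dots,|B_{ak}|)$.
4. Return $\Upsilon=Q(\Upsilon_1,\dots,\Upsilon_k)$.

Figure 1: One run of the $\ell_1$ algorithm.

---

**Theorem 3.2.** *One pass and $O(\epsilon^{-8}\log^7(mn/\epsilon)\log\delta^{-1})$ space suffice for a $(1+\epsilon,\delta)$-approximation of $|r-s|$. In particular, one pass and $\tilde O(\log\delta^{-1})$ space suffice for a $(2,\delta)$-approximation, and hence for an $(O(\log n),\delta)$-approximation.*

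*Proof.* Let $c^a=\sum_ix^a_iA_i$, so that $B_{ab}=(x^a)^{\mathsf T}Ay^b=\sum_jy^b_jc^a_j$. Lemma 3.2, applied to the rows of $A$, gives

$$Q(|c^1|,\dots,|c^k|)=(1\pm3\epsilon)|A| .$$

Now condition on $x^1,\dots,x^k$. For each $a$, Lemma 3.2, applied to the scalars $c^a_1,\dots,c^a_n$ and the vectors $y^1,\dots,y^k$, gives

$$\Upsilon_a=(1\pm3\epsilon)|c^a| .$$

Each of these $k+1$ statements fails with probability at most $2t^{-3}$. Since $\ln t\le\lambda/2$, we have $h\le t$ and $k\le t^2$. By the union bound, all the statements hold except with probability at most $4/t\le1/100$. In that case, because $Q$ is monotone and homogeneous,

$$(1-3\epsilon)^2|A|\le\Upsilon\le(1+3\epsilon)^2|A| .$$

Running the algorithm with $\epsilon/20$ in place of $\epsilon$ makes the ratio of these bounds at most $1+\epsilon$. The median of $O(\log\delta^{-1})$ runs then fails with probability at most $\delta$.

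One run stores $O(k^2)$ integers of $O(\log(mN))$ bits each, including the seeds, and $k=O(\epsilon^{-4}\lambda^3)$. Decoding only selects among the integers $|mT_{ab}-U_aV_b|$, and the output is one of them divided by $m^2t^2$. So the computation is exact and fits in the stated space. ∎

## 4 More Than Two Variables

For a stream of $d$-tuples from $[n]^d$, let $r$ be the empirical distribution and $s$ the product of its $d$ marginals. The same argument applies, with $d$ rounds of $Q$.

**Theorem 4.1.** *For $d\ge2$, one pass and $(d\epsilon^{-1}\log n)^{O(d)}\log m\log\delta^{-1}$ space suffice for a $(1+\epsilon,\delta)$-approximation of $|r-s|$.*

*Proof.* Choose $N$ and $t$ as in Section 3.2 for the accuracy $\eta=\epsilon/(20d)$. Let $h=d\lceil9\eta^{-2}\ln t\rceil$, so that $k=ht\le dt^2$. Take independent reciprocal vectors $x^{j,a}$ for $j\in[d]$ and $a\in[k]$.

For $\sigma=(a_1,\dots,a_j)\in[k]^j$, define a tensor with $d-j$ indices by

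$$A^\sigma=\sum_{i_1,\dots,i_j}x^{1,a_1}_{i_1}\cdots x^{j,a_j}_{i_j}\,(r-s)_{i_1,\dots,i_j,\,\cdot\,,\dots,\,\cdot}\ .$$

When $j=d$ this is the scalar $T_\sigma/m-\prod_{l}(U_{l,a_l}/m)$. Here $T_\sigma$ and $U_{l,a}$ are the sums of $\prod_lx^{l,a_l}_{i_l}$ and of $x^{l,a}_{i_l}$ over the stream items $(i_1,\dots,i_d)$, and we maintain them as counters. Set $\Upsilon_\sigma=|A^\sigma|$ for $\sigma$ of length $d$, and $\Upsilon_\sigma=Q(\Upsilon_{\sigma1},\dots,\Upsilon_{\sigma k})$ for shorter $\sigma$.

Fix $\sigma$ of length $j<d$ and condition on the vectors for the first $j$ coordinates. Apply Lemma 3.2 to the $n$ slices of $A^\sigma$ along its first index. It shows that

$$Q(|A^{\sigma1}|,\dots,|A^{\sigma k}|)=(1\pm3\eta)|A^\sigma|$$

except with probability $2t^{-3d}$. There are at most $k^d$ such $\sigma$, so the total failure probability is at most $2(d/t)^d\le1/100$. If none fails, then monotonicity and homogeneity of $Q$ give, by induction on $d-j$,

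$$(1-3\eta)^{d-j}|A^\sigma|\le\Upsilon_\sigma\le(1+3\eta)^{d-j}|A^\sigma| .$$

For the empty sequence, $A^\sigma=r-s$ and the ratio of the bounds is at most $1+\epsilon$. One run uses $O(k^d)$ integers of $O(d\log(mN))$ bits, where $k=(d\epsilon^{-1}\log n)^{O(1)}$. Return the median of $O(\log\delta^{-1})$ runs. ∎

## 5 Conclusions and Open Problems

The bilinear sketch of Indyk and McGregor determines the $\ell_1$ distance from independence within a factor $1+\epsilon$, once its weights are pairwise independent reciprocals and it is decoded at a high quantile. We have favored a short proof over small exponents. It would be interesting to know whether an equally simple algorithm achieves $\tilde O(\epsilon^{-2}\log\delta^{-1})$ space, as for $\ell_2$, and whether the exponential dependence on $d$ can be avoided.

## References

[1] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh, *Oblivious sketching of high-degree polynomial kernels*, in SODA, 2020. arXiv:1909.01410.

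[2] N. Alon, Y. Matias, and M. Szegedy, *The space complexity of approximating the frequency moments*, J. Comput. Syst. Sci., 58 (1999), pp. 137–147.

[3] A. Andoni, *High frequency moments via max-stability*, in ICASSP, 2017.

[4] A. Andoni, R. Krauthgamer, and K. Onak, *Streaming algorithms via precision sampling*, in FOCS, 2011. arXiv:1011.1263.

[5] V. Braverman, K.-M. Chung, Z. Liu, M. Mitzenmacher, and R. Ostrovsky, *AMS without 4-wise independence on product domains*, in STACS, 2010. arXiv:0806.4790.

[6] V. Braverman and R. Ostrovsky, *Measuring independence of datasets*, in STOC, 2010. arXiv:0903.0034.

[7] V. Braverman, A. Roytman, and G. Vorsanger, *Approximating subadditive Hadamard functions on implicit matrices*, in APPROX/RANDOM, 2016. arXiv:1511.00838.

[8] N. Duffield, C. Lund, and M. Thorup, *Priority sampling for estimation of arbitrary subset sums*, J. ACM, 54 (2007).

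[9] S. Foss, D. Korshunov, and S. Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*, Springer, 2011.

[10] P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM, 53 (2006), pp. 307–323.

[11] P. Indyk and A. McGregor, *Declaring independence via the sketching of sketches*, in SODA, 2008.

[12] P. Li, *Computationally efficient estimators for dimension reductions using stable random projections*, in ICDM, 2008.

[13] Y. Li, D. P. Woodruff, and T. Yasuda, *Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing*, in COLT, 2021. arXiv:2104.12946.
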